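\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\floatname{algorithm}{Mechanism}

\title{Approximate EF1 with a Constant Incentive Ratio\\ for Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms without money that allocate all of $m$ indivisible goods to $n$ strategic agents with monotone valuations.
The \emph{incentive ratio} of a mechanism is the largest factor by which a misreport can raise an agent's utility.
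Tao and Yang showed that for cancelable valuations, no approximation of \emph{envy-freeness up to one good (EF1)} is compatible with a finite ratio, while adding subadditivity permits EF1 with ratio $2$.
For submodular valuations they obtained $\frac12$-EF1 with ratio $n$.

We show that subadditivity alone suffices for approximate EF1 with a constant ratio.
For any number of subadditive agents, we give a $\frac13$-EF1 mechanism with incentive ratio at most $363$.
For every $\epsilon>0$, a variant is $\frac{1}{3+2\epsilon}$-EF1, satisfies the same bound, and runs in time polynomial in $n$, $m$ and $1/\epsilon$ with value queries.
The underlying guarantee is ordinal and holds for all monotone valuations: every bundle that an agent can obtain by misreporting splits into at most $363$ parts, none of which she prefers to her truthful bundle.
Finally, for subadditive valuations we give an exactly EF1 mechanism whose ratio is at most $n2^n$, regardless of the number of goods.
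\end{abstract}

\section{Introduction}

When indivisible goods are divided, some envy is usually unavoidable.
The standard relaxation of envy-freeness is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}, which tolerates envy that disappears after one good is deleted from the envied bundle.
EF1 allocations exist for all monotone valuations \cite{LMMS04}.
Finding one requires asking the agents for their valuations, and they may lie.
Indeed, no deterministic truthful mechanism without money allocates all goods and guarantees EF1, even for two additive agents \cite{ABCM17}.

One can instead limit the profit from lying.
The \emph{incentive ratio} of a mechanism is the largest factor by which an agent can increase her utility through a misreport.
For additive valuations, Round-Robin is EF1 and has ratio $2$ \cite{XL20}.
Tao and Yang \cite{TY23} investigated how far such a guarantee extends.
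They proved that for \emph{cancelable} valuations, every approximately EF1 mechanism has an infinite ratio.
If the valuations are also \emph{subadditive}, Round-Robin again has ratio $2$.

This suggests that complementarity is the obstacle, but their positive results weaken quickly without cancelability.
For submodular valuations, Round-Robin is $\frac12$-EF1 \cite{ABLLR23} and has ratio $n$.
For fractionally subadditive (XOS) valuations, its ratio is $\lceil m/n\rceil$ and it is not EF1 within any constant factor.
The two implementations of the Envy-Graph Procedure that they examine have infinite ratio already for additive valuations \cite{TY23}.
Tao and Yang leave broader valuation classes as an open direction.

In this paper, we ask whether the absence of complements is by itself enough for approximate EF1 with a constant incentive ratio.
We prove that it is.

\subsection{Our Contributions}

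All our mechanisms are deterministic, use no payments, and allocate every good.
Table~\ref{tab:results} compares their guarantees with earlier ones.

\begin{itemize}
\item For subadditive valuations, we give a $\frac13$-EF1 mechanism with incentive ratio at most $363$, for all $n$ and $m$ (Theorem~\ref{thm:subadditive}).
Relaxing $\frac13$ to $\frac1{3+2\epsilon}$ makes the running time polynomial in $n$, $m$ and $1/\epsilon$, using only value queries.

\item This result comes from an ordinal guarantee for all monotone valuations (Theorem~\ref{thm:monotone}).
Call a set \emph{unenvied} by an agent if she does not prefer it to her truthful bundle.
Every other agent's bundle, minus one good, is a union of three unenvied sets.
Every bundle that she can obtain by misreporting is a union of $363$ unenvied sets.
Hence, the guarantees remain independent of $n$ and $m$ when complementarities are bounded (Corollary~\ref{cor:bounded}).

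\item For subadditive valuations, we give an exactly EF1 mechanism with ratio at most $n2^n$ (Theorem~\ref{thm:exact}).
The bound is exponential, but it is a constant for every fixed number of agents.
In contrast, the impossibility for cancelable valuations holds with two agents.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Fairness & Incentive Ratio & Reference\\ \midrule
Cancelable & $\epsilon$-EF1 & $\infty$ & \cite{TY23}\\
Subadditive cancelable & EF1 & $\le 2$ & \cite{TY23}\\
Submodular & $1/2$-EF1 & $\le n$ & \cite{TY23}\\ \midrule
Subadditive & $1/3$-EF1 & $\le 363$ & Theorem~\ref{thm:subadditive}\\
Subadditive & EF1 & $\le n2^n$ & Theorem~\ref{thm:exact}\\
$\kappa$-bounded & $\kappa^{-2}$-EF1 & $\le\kappa^9$ & Corollary~\ref{cor:bounded}\\ \bottomrule
\end{tabular}
\caption{Incentive ratios achievable with a given fairness guarantee. A valuation $v$ is $\kappa$-bounded if $v(S\cup T)\le\kappa\max\{v(S),v(T)\}$ for all $S$ and $T$.}
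\label{tab:results}
\end{table}

Our main mechanism places the goods on a line in a fixed order, and lets a market choose the distances between neighbors.
The resulting line has three properties.
Its total length is $O(n)$.
The agents can be given disjoint intervals, each as good for its owner as any interval of positive length at most $\frac12$.
Finally, an interval of constant length keeps a constant length when one agent changes her report.
We then build every bundle from one good and subsets of two intervals of constant length.
A bundle obtained by misreporting can therefore be cut into a constant number of pieces that are short on the truthful line.

The third property is the heart of the proof.
In our market, each agent draws a uniformly random length limit and spends all her money on her favorite interval within the limit.
We show that the resulting demand obeys a quantitative law of demand for \emph{every} ranking of the intervals.

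\subsection{Related Work}

The closest work is that of Tao and Yang \cite{TY23}, described above.
For divisible resources, constant incentive ratios are known for Fisher markets \cite{CDTZZ22} and for Nash welfare maximization in additive cake cutting \cite{BTWY23}.
The latter paper also proves a ratio of $\Theta(n)$ for envy-free cake cutting with connected pieces; our bundles need not be connected.
For indivisible goods and additive valuations, randomization allows truthfulness in expectation together with ex-post fairness guarantees \cite{BT24,BFM26,MTW26}.

Two ideas behind our market come from economics.
Hildenbrand \cite{Hil83} proved that consumers with a common demand function and a decreasing income density have monotone aggregate demand.
Lemma~\ref{lem:demand} is a discrete, quantitative analogue of his theorem.
Nguyen, Teytelboym and Vardi \cite{NTV25} use random budgets to obtain equilibria for ordinal preferences over bundles, with incentive guarantees in large markets.
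Our market has a single copy of each commodity, and our bound holds at every market size.

We complete the allocation by exchanging minimal envied sets, a technique of Chaudhury, Kavitha, Mehlhorn and Sgouritsa \cite{CKMS21}.
Like Barman and Suzuki \cite{BS24}, we confine these sets to the parts of a fixed partition.
Our exactly EF1 mechanism combines serial dictatorship with indifferences \cite{Sve94} and the Envy-Graph Procedure \cite{LMMS04}.

\section{Preliminaries}

There are $n$ agents and a set $G=\{g_1,\dots,g_m\}$ of goods.
An \emph{allocation} is a partition $A=(A_1,\dots,A_n)$ of $G$.
Agent $i$ has a valuation $v_i:2^G\to\R_{\ge0}$.
Throughout, valuations satisfy $v(\emptyset)=0$ and are \emph{monotone}: $v(S)\le v(T)$ whenever $S\subseteq T$.
We abbreviate $v(\{g\})$ to $v(g)$ and $S\setminus\{g\}$ to $S-g$.
A valuation $v$ is
\begin{itemize}
\item \emph{subadditive}, if $v(S\cup T)\le v(S)+v(T)$ for all $S,T\subseteq G$;
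\item \emph{$\kappa$-bounded} for some $\kappa\ge1$, if $v(S\cup T)\le\kappa\max\{v(S),v(T)\}$ for all $S,T\subseteq G$.
\end{itemize}
Additive, submodular and XOS valuations are subadditive, and subadditive valuations are $2$-bounded.

\begin{definition}[$\alpha$-EF1]
An allocation $A$ is \emph{$\alpha$-EF1} if for all agents $i,k$ with $A_k\ne\emptyset$, some $g\in A_k$ satisfies $v_i(A_i)\ge\alpha\, v_i(A_k-g)$.
EF1 means $1$-EF1.
\end{definition}

A \emph{mechanism} $\calM$ maps reported valuations to an allocation.
It is $\alpha$-EF1 if its output is always $\alpha$-EF1 for the reports.
In running-time bounds, value queries and arithmetic on their answers have unit cost.

\begin{definition}[Incentive Ratio]
For given $n$, $m$ and a class of valuations, $\calM$ has \emph{incentive ratio} at most $c$ if
\[
v_i(\calM_i(v_i',v_{-i}))\le c\cdot v_i(\calM_i(v_i,v_{-i}))
\]
for every agent $i$ and all $v_1,\dots,v_n,v_i'$ in the class.
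\end{definition}

\subsection{Domination}

We compare bundles through the following ordinal notion.

\begin{definition}[$c$-Domination]
A bundle $T$ \emph{$c$-dominates} a bundle $S$ for agent $i$ if $S$ is a union of at most $c$ sets, each of which has value at most $v_i(T)$ under $v_i$.
\end{definition}

If $v_i$ is subadditive, $c$-domination gives $v_i(S)\le c\,v_i(T)$.
If $v_i$ is $\kappa$-bounded, merging the sets in pairs gives $v_i(S)\le\kappa^{\lceil\log_2c\rceil}v_i(T)$.
The notion is implicit in \cite{TY23}, whose analysis of Round-Robin for cancelable valuations shows that the truthful bundle $2$-dominates every bundle obtainable by misreporting.

\section{Monotone Valuations}

In this section, we construct our main mechanism and prove its ordinal guarantee.
The mechanism has a parameter $\epsilon\ge0$, which is used only to control the running time.

\begin{theorem}\label{thm:monotone}
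Let the valuations be monotone, and let $A$ be the output of Mechanism~\ref{mech:main} with $\epsilon=0$.
For every agent $i$, the following hold with respect to $v_i$.
\begin{enumerate}
\item Every nonempty $A_k$ contains a good $g$ such that $A_i$ $3$-dominates $A_k-g$.
\item If agent $i$ alone reports another monotone valuation and receives $A_i'$, then $A_i$ $363$-dominates $A_i'$.
\end{enumerate}
The mechanism uses only each agent's comparisons between bundles.
\end{theorem}

We first define the market, then show that its equilibria are stable and can be rounded, and finally assemble the mechanism.

\subsection{A Market for Gaps}

Assume $m\ge2$, and arrange the goods in the order $g_1,\dots,g_m$.
For $e\in[m-1]$, \emph{gap} $e$ lies between $g_e$ and $g_{e+1}$.
A \emph{block} is a nonempty set of consecutive goods, and a \emph{segment} is a block with at least two goods.
Let $E(S)$ be the set of gaps with both neighbors in the block $S$.
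For $p\in\R^{m-1}$, write $p(S)=\sum_{e\in E(S)}p_e$.

The commodities of our market are the gaps.
We view a price vector $p\in(0,1]^{m-1}$ as placing $g_t$ at \emph{position} $p_1+\dots+p_{t-1}$, and call $p(S)$ the \emph{length} of $S$.
Single goods have length zero.
Pricing gaps rather than goods ensures that a block of length at most $1$ splits into at most two blocks of length at most $\frac12$.

Let $I_1,\dots,I_L$ list all segments in nonincreasing order of value for agent $j$, with ties broken in a fixed order.
Define
\begin{equation}\label{eq:spending}
\pi_0=1,\qquad \pi_k=\min\{\pi_{k-1},p(I_k)\},\qquad z_j(I_k;p)=\pi_{k-1}-\pi_k .
\end{equation}
Thus, $z_j(I;p)$ is the probability that $I$ is her favorite among the segments of length at most $\delta$, where $\delta$ is uniform in $[0,1]$.
This probability only describes the demand; the mechanism makes no random choices.
Note that $\sum_I z_j(I;p)=1-\pi_L<1$, and that $z_j(I_k;p)>0$ implies $p(I_k)=\pi_k<1$.

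Each agent spends $12z_j(I;p)$ on segment $I$.
In addition, a \emph{reserve} $a_e\ge0$ is spent on each gap $e$.
Let $a_I=a_e$ if $I=\{g_e,g_{e+1}\}$, and $a_I=0$ if $|I|>2$.
The total spending on $I$ and the quantity of $I$ that it buys are
\[
Z(I)=a_I+12\sum_{j=1}^n z_j(I;p)\qquad\text{and}\qquad X(I)=\frac{Z(I)}{p(I)}.
\]

\begin{definition}[Equilibrium]
A pair $(p,a)\in(0,1]^{m-1}\times\R_{\ge0}^{m-1}$ is an \emph{equilibrium} for a valuation profile if
\begin{equation}\label{eq:clear}
\sum_{I:\,e\in E(I)}X(I)=1\qquad\text{for every gap } e.
\end{equation}
\end{definition}

Multiplying \eqref{eq:clear} by $q_e$ and summing over $e$ yields
\begin{equation}\label{eq:identity}
\sum_I X(I)\,q(I)=q(G)\qquad\text{for every } q\in\R^{m-1}.
\end{equation}
Taking $q=p$ bounds the length of the whole line:
\begin{equation}\label{eq:length}
p(G)=\sum_I Z(I)<12n+\|a\|_1 .
\end{equation}

The next lemma supplies an equilibrium with nearly prescribed reserves.
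Its proof applies the standard projection method to the demand and appears in Appendix~\ref{app:compute}.

\begin{lemma}\label{lem:compute}
Given $b\in\{1/m,1\}^{m-1}$ and the agents' rankings of the segments, a deterministic polynomial-time algorithm finds an equilibrium $(p,a)$ with $p\ge b$ and $\|a-b\|_1\le1/m$.
\end{lemma}

\subsection{Stability of Lengths}

For two price vectors $p$ and $p'$, write $\rho_I=\sqrt{p'(I)/p(I)}$.
The following inequality is our law of demand.
It holds whatever the agent's ranking is.

\begin{lemma}\label{lem:demand}
For every agent $j$ and all $p,p'\in(0,1]^{m-1}$,
\[
\sum_I\Big(z_j(I;p)(\rho_I-1)+z_j(I;p')(\rho_I^{-1}-1)\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\pi_k$ and $\pi_k'$ be given by \eqref{eq:spending} for $p$ and $p'$.
Put $z_k=\pi_{k-1}-\pi_k$, $z_k'=\pi'_{k-1}-\pi'_k$ and $r_k=\sqrt{\pi_k'/\pi_k}$.
If $z_k>0$, then $p(I_k)=\pi_k$ and $p'(I_k)\ge\pi_k'$, so $\rho_{I_k}\ge r_k$.
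Symmetrically, $z_k'>0$ implies $\rho_{I_k}^{-1}\ge r_k^{-1}$.
By the AM--GM inequality,
\begin{align*}
z_k\rho_{I_k}+z_k'\rho_{I_k}^{-1}
&\ge z_kr_k+z_k'r_k^{-1}
=\pi_{k-1}r_k+\pi_{k-1}'r_k^{-1}-2\sqrt{\pi_k\pi_k'}\\
&\ge2\sqrt{\pi_{k-1}\pi_{k-1}'}-2\sqrt{\pi_k\pi_k'}.
\end{align*}
Summing over $k$, the right side telescopes to
\[
2-2\sqrt{\pi_L\pi_L'}\ge(1-\pi_L)+(1-\pi_L')=\sum_k(z_k+z_k'). \qedhere
\]
\end{proof}

We now bound the influence of one agent on the line.
The bound does not depend on $n$ or $m$.

\begin{lemma}\label{lem:stable}
Let $(p,a)$ and $(p',a')$ be equilibria for two profiles that differ in at most one agent's valuation.
For all pairwise disjoint blocks $S_1,\dots,S_r$,
\[
\sum_{t=1}^rp(S_t)\le2\sum_{t=1}^rp'(S_t)+2r+96+4\|a-a'\|_1 .
\]
\end{lemma}

\begin{proof}
Let $Z,X$ and $Z',X'$ belong to the two equilibria.
By \eqref{eq:identity},
\[
\sum_IZ(I)(\rho_I^2-1)=p'(G)-p(G)\quad\text{and}\quad\sum_IZ'(I)(\rho_I^{-2}-1)=p(G)-p'(G).
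\]
Adding these equations and using $x^2-1=(x-1)^2+2(x-1)$ gives
\begin{equation}\label{eq:balance}
\sum_IZ(I)(\rho_I-1)^2+\sum_IZ'(I)(\rho_I^{-1}-1)^2=-2\Gamma,
\end{equation}
where
\[
\Gamma=\sum_I\Big(Z(I)(\rho_I-1)+Z'(I)(\rho_I^{-1}-1)\Big).
\]

We split $\Gamma$ according to the source of the spending.
An agent whose valuation is unchanged contributes a nonnegative amount, by Lemma~\ref{lem:demand}.
The agent whose valuation changes contributes at least $-24$, because she spends at most $12$ in each equilibrium.
The reserves of gap $e$ contribute, with $I=\{g_e,g_{e+1}\}$,
\[
a_e(\rho_I-1)+a_e'(\rho_I^{-1}-1)\ge\min\{a_e,a_e'\}(\rho_I+\rho_I^{-1}-2)-|a_e-a_e'|\ge-|a_e-a_e'|.
\]
Hence, $\Gamma\ge-24-\|a-a'\|_1$, and \eqref{eq:balance} implies
\begin{equation}\label{eq:hellinger}
\sum_IX(I)\Big(\sqrt{p(I)}-\sqrt{p'(I)}\Big)^2=\sum_IZ(I)(\rho_I-1)^2\le48+2\|a-a'\|_1 .
\end{equation}

It remains to pass from demanded segments to an arbitrary block $S$.
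By \eqref{eq:clear},
\[
p(S)=\sum_IX(I)\sum_{e\in E(I)\cap E(S)}p_e .
\]
A segment that shares a gap with $S$ but is not contained in $S$ uses one of the at most two gaps leaving $S$.
Such segments have total quantity at most $2$, again by \eqref{eq:clear}.
Every segment with $X(I)>0$ has length at most $1$, so they contribute at most $2$ to the sum.

For $I\subseteq S$, we use $p(I)\le2p'(I)+2(\sqrt{p(I)}-\sqrt{p'(I)})^2$.
Since \eqref{eq:clear} also gives $\sum_{I\subseteq S}X(I)p'(I)\le p'(S)$, we obtain
\[
p(S)\le2+2p'(S)+2\sum_{I\subseteq S}X(I)\Big(\sqrt{p(I)}-\sqrt{p'(I)}\Big)^2 .
\]
The lemma follows by summing over the disjoint blocks and applying \eqref{eq:hellinger}.
\end{proof}

\subsection{Rounding}

In an equilibrium, the money spent inside a block is at most its length.
This leaves enough room to give every agent an entire segment.

\begin{lemma}\label{lem:round}
Given an equilibrium $(p,a)$, one can find in polynomial time pairwise disjoint sets $H_1,\dots,H_n$ such that
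\begin{enumerate}
\item each $H_j$ is empty or is a segment of length less than $1$, and
\item $v_j(H_j)\ge v_j(I)$ for every agent $j$ and every segment $I$ with $p(I)\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
If no segment has length at most $\frac12$, take all sets empty.
Otherwise, let $I_k$ be the first such segment in agent $j$'s ranking.
Her \emph{candidates} are the segments among $I_1,\dots,I_k$ on which she spends a positive amount.
Each candidate satisfies both requirements for $H_j$, and she spends $12(1-\pi_k)\ge6$ on her candidates.

For an integer $t\ge0$, a candidate is in \emph{zone} $t$ if its first good has position in $[2t,2t+2)$.
All gaps of the candidates in zone $t$ lie between positions $2t$ and $2t+3$.
By \eqref{eq:clear}, the total spending $\sum X(I)p(I)$ on these candidates is at most $3$.
Therefore, any $s$ agents have candidates in at least $2s$ zones.
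By Hall's theorem, we can select two candidates for each agent so that the $2n$ selected segments lie in distinct zones.

Two selected segments can intersect only if their first goods are at distance less than $1$.
Thus, a selected segment starting in $[2t,2t+1)$ can meet only the one from zone $t-1$.
A selected segment starting in $[2t+1,2t+2)$ can meet only the one from zone $t+1$.
The intersecting pairs therefore form a matching on the selected segments.

The pairs selected for the same agent form a second matching.
The union of two matchings is bipartite.
Either color class contains exactly one segment of each agent, and its segments are pairwise disjoint.
\end{proof}

\subsection{The Mechanism}

Mechanism~\ref{mech:main} begins with one round of picks, which takes care of highly valuable single goods.
It isolates the picked goods by gaps of length $1$, and rounds an equilibrium.
It then cuts the line into $n$ groups of length at most $15$, and lets agents exchange their sets for better ones from the groups.
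In the end, agent $k$ also receives what is left of group $k$.

Given the current sets $H_1,\dots,H_n$, we write
\[
P_k=Q_k\setminus(H_1\cup\dots\cup H_n)\qquad\text{and}\qquad u_j=\max\{v_j(f_j),v_j(H_j)\},
\]
where $f_j$ and $Q_k$ are defined in the mechanism.
A set $S$ \emph{tempts} agent $j$ if $v_j(S)>(1+\epsilon)u_j$.
All ties are broken by index.

\begin{algorithm}[ht]
\caption{Gap Market with parameter $\epsilon\ge0$}
\label{mech:main}
\begin{algorithmic}[1]
\For{$j=1,\dots,\min\{n,m\}$}
\State agent $j$ picks her favorite remaining good $f_j$
\EndFor
\If{$m\le n$} \Return these picks \EndIf
\State $R\gets G\setminus\{f_1,\dots,f_n\}$
\State for each gap $e$, set $b_e\gets1/m$ if $g_e,g_{e+1}\in R$, and $b_e\gets1$ otherwise
\State compute $(p,a)$ by Lemma~\ref{lem:compute} and $H_1,\dots,H_n$ by Lemma~\ref{lem:round}
\State for each $k\in[n]$, let $Q_k$ be the goods of $R$ with position in $[15(k-1),15k)$
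\While{some $P_k$ tempts some agent}
\State let $S$ be the shortest prefix of $P_k$ that tempts some agent, say $j$
\State $H_j\gets S$
\EndWhile
\State \Return $A_k=\{f_k\}\cup H_k\cup P_k$ for all $k\in[n]$
\end{algorithmic}
\end{algorithm}

If $m\le n$, the mechanism is truthful and every bundle has at most one good, so all our claims are immediate.
We assume $m>n$ from now on.

We first check that the output is an allocation.
A segment containing a picked good has a gap with $p_e\ge b_e=1$, so the initial sets $H_j$ lie in $R$.
Moreover,
\[
\|a\|_1\le\|b\|_1+\frac1m\le2n+1\le3n,
\]
so $p(G)<15n$ by \eqref{eq:length}.
Hence, $Q_1,\dots,Q_n$ partition $R$.
The loop keeps the sets $H_j$ disjoint.
Each iteration strictly increases one $u_j$ and leaves the others unchanged, so the loop terminates.
At that point, $v_i(A_i)\ge u_i$ for every $i$.

Let $G_i=G\setminus\{f_1,\dots,f_{i-1}\}$ be the set from which agent $i$ picks.
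It contains $R$ and does not depend on her report.
The following holds at all times after the rounding:
\begin{equation}\label{eq:short}
v_i(S\cap G_i)\le u_i\qquad\text{for every block $S$ with } p(S)\le\tfrac12 .
\end{equation}
If $S$ is a single good, this follows from the choice of $f_i$.
If $S$ is a segment, it follows from Lemma~\ref{lem:round}, since $u_i$ never decreases.

\begin{lemma}\label{lem:fair}
For all agents $i$ and $k$, the set $A_k-f_k$ is a union of three sets whose values under $v_i$ are at most $v_i(A_i)$, $(1+\epsilon)v_i(A_i)$ and $(1+\epsilon)v_i(A_i)$.
\end{lemma}

\begin{proof}
At termination, $v_i(P_k)\le(1+\epsilon)u_i$.
It remains to cover $H_k$ with two sets.
If $H_k$ was never replaced, it is empty or splits into two blocks of length at most $\frac12$, and \eqref{eq:short} applies to both.
Otherwise, let $g$ be its last good.
When $H_k$ was chosen, the shorter prefix $H_k-g$ tempted nobody, so $v_i(H_k-g)\le(1+\epsilon)u_i$ from then on.
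Also, $v_i(g)\le v_i(f_i)\le u_i$ because $g\in R$.
\end{proof}

A misreport can change the picks of many agents, but it hardly changes the \emph{set} of picked goods.
This observation is familiar from the analysis of Round-Robin \cite{XL20,TY23}.

\begin{lemma}\label{lem:picks}
If one agent changes her report, then $R$ changes by at most one exchange of a good for another.
\end{lemma}

\begin{proof}
Right after her turn, the sets of remaining goods in the two runs differ by at most one exchange.
Suppose that this holds for the sets $S$ and $S'$ offered to a later agent, who picks $g\in S$ and $g'\in S'$.
If $g=g'$, the property persists.
Otherwise, assume by symmetry that she ranks $g$ above $g'$.
Then $g\notin S'$, so $S-g=S'-h$ for some $h\in S'$.
This set differs from $S'-g'$ by at most one exchange.
\end{proof}

\begin{lemma}\label{lem:incentive}
For every $\epsilon\ge0$, the truthful bundle $A_i$ $363$-dominates, for agent $i$, every bundle $A_i'$ that she can obtain by misreporting.
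\end{lemma}

\begin{proof}
We mark the objects of the manipulated run with primes.
By Lemma~\ref{lem:picks}, the vectors $b$ and $b'$ differ on at most four gaps.
Thus, $\|a-a'\|_1\le4+2/m\le5$.

We have $A_i'=\{f_i'\}\cup H_i'\cup P_i'\subseteq G_i$.
Each of $H_i'$ and $P_i'$ lies in a block of $p'$-length at most $15$.
If these two blocks intersect, replace them by their union.
Then $H_i'\cup P_i'$ is covered by at most two disjoint blocks of total $p'$-length at most $30$.
By Lemma~\ref{lem:stable}, their total $p$-length is at most
\[
2\cdot30+4+96+4\cdot5=180 .
\]

A block of $p$-length $\ell$ splits into at most $\lfloor2\ell\rfloor+1$ blocks of $p$-length at most $\frac12$.
Counting $\{f_i'\}$ as one more block, we have covered $A_i'$ with at most $360+2+1$ such blocks.
By \eqref{eq:short}, each meets $A_i'$ in a set of true value at most $u_i\le v_i(A_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
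The two guarantees are Lemmas~\ref{lem:fair} and~\ref{lem:incentive} with $\epsilon=0$.
The picks, the rankings of the segments, and the tests for temptation with $\epsilon=0$ all use only comparisons.
\end{proof}

Since $3\le2^2$ and $363\le2^9$, we obtain the following consequence.

\begin{corollary}\label{cor:bounded}
For $\kappa$-bounded valuations, Mechanism~\ref{mech:main} with $\epsilon=0$ is $\kappa^{-2}$-EF1 and has incentive ratio at most $\kappa^9$.
\end{corollary}

The mechanism does not need to know $\kappa$.
There is no conflict with the impossibility in \cite{TY23}, whose proof uses multiplicative valuations with arbitrarily strong complementarities.

\section{Subadditive Valuations}

In this section, we derive the constant incentive ratio for subadditive valuations, and then turn to exact EF1.

\subsection{A Constant Incentive Ratio}

\begin{theorem}\label{thm:subadditive}
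For subadditive valuations and every $\epsilon\ge0$, Mechanism~\ref{mech:main} is $\frac1{3+2\epsilon}$-EF1 and has incentive ratio at most $363$.
For $\epsilon>0$, it runs in time polynomial in $n$, $m$ and $1/\epsilon$ with value queries.
\end{theorem}

\begin{proof}
The two guarantees follow from Lemmas~\ref{lem:fair} and~\ref{lem:incentive} by subadditivity.
There are $O(m^2)$ segments, so the steps before the loop take polynomial time.

Every subset of $R$ is worth at most $m\,v_j(f_j)$ to agent $j$.
If $v_j(f_j)=0$, she is never tempted.
Otherwise, $u_j$ starts at no less than $v_j(f_j)$ and grows by a factor of more than $1+\epsilon$ whenever $H_j$ is replaced.
Hence, the loop has at most $n\log_{1+\epsilon}m$ iterations, each requiring polynomially many value queries.
\end{proof}

\subsection{Exact EF1}

\begin{theorem}\label{thm:exact}
For subadditive valuations, there is an EF1 mechanism with incentive ratio at most $n2^n$.
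It runs in polynomial time with value queries.
\end{theorem}

We use the following property of the Envy-Graph Procedure \cite{LMMS04}.
For monotone valuations, it turns any EF1 allocation of some of the goods into an EF1 allocation of all the goods, in polynomial time and without lowering any agent's utility.
The procedure may pass bundles between agents, and a manipulator can exploit this to acquire another agent's good.
We prevent large gains by letting each agent insist only on a set of goods that she would never give up entirely.

If $m\le n$, we again let the agents pick one good each in order.
Assume $m>n$.
For agent $j$, list the goods as $h_{j1},\dots,h_{jm}$ in nonincreasing order of value, and let $D_j^k=\{h_{j1},\dots,h_{jk}\}$.
Call $k\in[n-1]$ a \emph{break} of agent $j$ if
\[
v_j(h_{jk})>v_j(G\setminus D_j^k).
\]
Her \emph{claims} are the sets $D_j^k$ where $k$ is a break or $k=n$.
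Mechanism~\ref{mech:exact} selects one claim per agent.
Such a selection always exists because $|D_j^n|=n$, and each step is a bipartite matching problem.

\begin{algorithm}[ht]
\caption{Envy-Graph Procedure with Claims}
\label{mech:exact}
\begin{algorithmic}[1]
\For{$j=1,\dots,n$}
\State let $C_j$ be agent $j$'s smallest claim such that $C_1,\dots,C_j$ have distinct representatives
\EndFor
\State choose distinct goods $f_1\in C_1,\dots,f_n\in C_n$
\State \Return the result of the Envy-Graph Procedure started from $(\{f_1\},\dots,\{f_n\})$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The starting bundles are singletons, so the output is EF1.
Fix an agent $i$, and let $A$ and $A'$ be the outputs when she is truthful and when she misreports.
In the truthful run, write $C_i=D_i^t$.
Let $s$ be her largest break below $t$, with $s=0$ and $D_i^0=\emptyset$ if there is none.
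Put $r_k=v_i(G\setminus D_i^k)$.

We first show that $A_i'\cap D_i^s=\emptyset$.
The sets $C_1,\dots,C_{i-1}$ are the same in both runs.
Suppose that $j<i$ and $C_j=D_j^k$ for a break $k$.
Then
\[
v_j(A_j')\ge v_j(h_{jk})>v_j(G\setminus C_j),
\]
so $A_j'$ contains a good of $C_j$.
Use such a good to represent $C_j$, for every such $j$.
These representatives are distinct and lie outside $A_i'$.

Now take any $g\in A_i'$.
The other sets $C_j$ with $j<i$ have $n$ goods each, so we can choose their representatives greedily while avoiding $g$.
Hence, $C_1,\dots,C_{i-1},\{g\}$ have distinct representatives.
If $g$ were in $D_i^s$, then $D_i^s$ would be a feasible claim smaller than $C_i$, a contradiction.
Therefore, $v_i(A_i')\le r_s$.

No $k$ with $s<k<t$ is a break of agent $i$, so subadditivity gives
\[
r_{k-1}\le v_i(h_{ik})+r_k\le2r_k\qquad\text{for } s<k<t.
\]
It follows that $r_s\le2^{n-1}r_{t-1}$.

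Finally, every good outside $D_i^{t-1}$ is worth at most $v_i(h_{it})\le v_i(f_i)\le v_i(A_i)$ to agent $i$.
By EF1, for every $k\ne i$, the set $A_k\setminus D_i^{t-1}$ consists of a set worth at most $v_i(A_i)$ and at most one such good.
Thus, $r_{t-1}\le(2n-1)v_i(A_i)$, and
\[
v_i(A_i')\le2^{n-1}(2n-1)v_i(A_i)\le n2^n\,v_i(A_i). \qedhere
\]
\end{proof}

\section{Discussion and Future Directions}

We have shown that subadditive valuations admit approximate EF1 with a constant incentive ratio.
We have not optimized the constant $363$.
The main question left open is whether exact EF1 is compatible with a ratio independent of $n$.
We do not know even a polynomial upper bound, nor a lower bound that grows with $n$.

An intermediate goal is $\frac12$-EF1 with a constant ratio for subadditive valuations.
Two of the three sets in Lemma~\ref{lem:fair} come from the set that an agent holds.
The third is needed only to allocate the leftover goods, so a better way of distributing them would suffice.

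Finally, our mechanism fixes the order of the goods in advance, and we make no claim about its efficiency.
Lemma~\ref{lem:demand} holds for arbitrary families of priced bundles, whereas Lemmas~\ref{lem:stable} and~\ref{lem:round} use the line.
It would be interesting to determine whether a constant ratio can be combined with a constant fraction of the maximin share for subadditive valuations.

\appendix
\section{Proof of Lemma~\ref{lem:compute}}
\label{app:compute}

Let $K=\prod_e[b_e,1]$.
For $p\in K$, the demand for gap $e$ under the reserves $b$ is
\[
d_e(p)=\frac{b_e}{p_e}+12\sum_{j=1}^n\ \sum_{I:\,e\in E(I)}\frac{z_j(I;p)}{p(I)} .
\]
We show that a price adjustment process on $K$ is a contraction.

\paragraph{Strong monotonicity.}
Fix $p,p'\in K$.
Agent $j$ contributes to $\langle d(p)-d(p'),p'-p\rangle$ the amount
\[
12\sum_I\Big(z_j(I;p)(\rho_I^2-1)+z_j(I;p')(\rho_I^{-2}-1)\Big).
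\]
This is nonnegative, by $x^2-1\ge2(x-1)$ and Lemma~\ref{lem:demand}.
The reserve of gap $e$ contributes $b_e(p_e-p_e')^2/(p_ep_e')\ge(p_e-p_e')^2/m$.
Hence,
\begin{equation}\label{eq:strong}
\langle d(p)-d(p'),p'-p\rangle\ge\frac1m\|p-p'\|_2^2 .
\end{equation}

\paragraph{Lipschitz continuity.}
By \eqref{eq:spending}, $z_j(I;p)$ lies in $[0,1]$ and is $2$-Lipschitz in the $\ell_1$ norm.
Since $p(I)\ge1/m$ on $K$, the ratio $z_j(I;p)/p(I)$ is $2m^2$-Lipschitz, and $b_e/p_e$ is $m^2$-Lipschitz.
There are at most $m^2/2$ segments, so each $d_e$ is $13nm^4$-Lipschitz in the $\ell_1$ norm.
Thus, $d$ is $\Lambda$-Lipschitz in the Euclidean norm, where $\Lambda=13nm^5$.

\paragraph{The fixed point.}
Let $\eta=1/(m\Lambda^2)$, and let $\Phi(p)$ be the Euclidean projection of $p+\eta(d(p)-\mathbf1)$ onto $K$.
Projection does not increase distances, so \eqref{eq:strong} gives
\[
\|\Phi(p)-\Phi(p')\|_2^2\le\Big(1-\frac{2\eta}m+\eta^2\Lambda^2\Big)\|p-p'\|_2^2=\Big(1-\frac1{m^2\Lambda^2}\Big)\|p-p'\|_2^2 .
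\]
Therefore, $\Phi$ contracts distances by the factor $1-\gamma$, where $\gamma=1/(2m^2\Lambda^2)$.
Let $p^*$ be its fixed point.

If $d_e(p^*)>1$, then $p_e^*=1$.
In that case, no agent spends on a segment using gap $e$, so $d_e(p^*)=b_e\le1$, a contradiction.
If $d_e(p^*)<1$, then $p_e^*=b_e$, so $d_e(p^*)\ge1$, again a contradiction.
Hence, $d(p^*)=\mathbf1$.

\paragraph{Computation.}
Start from $b$ and iterate $\Phi$.
After each step, round every coordinate up to a multiple of $1/W$, where $W$ is a positive integer; this keeps the point in $K$.
After $T$ steps, the current point $p$ satisfies
\[
\|p-p^*\|_2\le m(1-\gamma)^T+\frac{m}{\gamma W}.
\]
Choosing $T$ and $W$ polynomial in $n$ and $m$ makes this at most $1/(m^2\Lambda)$, and then $\|d(p)-\mathbf1\|_1\le1/m$.
All numbers involved are rationals of polynomial size.

Finally, set $a_e=b_e+p_e(1-d_e(p))$.
Then $\|a-b\|_1\le1/m$, and $a\ge0$ because $b_e\ge1/m$.
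Replacing $b$ by $a$ changes the demand for gap $e$ by $1-d_e(p)$, so \eqref{eq:clear} holds exactly.
Thus, $(p,a)$ is the required equilibrium. \qed

\end{document}
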